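\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\expe{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\mc{\mathcal}
\def\ones{\mathbf{1}}
\def\tave{T_{\mathrm{ave}}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\begin{document}

\title{A Direct Proof of the Scaling Laws for Gossip with Mobile Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the scaling laws of Sarwate and Dimakis for pairwise averaging gossip among agents whose positions are redrawn independently in every timeslot. Their principal result is that adding $1\le m\le n$ fully mobile agents to $n$ static agents on a toroidal lattice gives averaging time $\Theta((n^2/m)\log\epsilon^{-1})$, for $\epsilon$ bounded away from $1$. The upper bound is obtained by expanding a sum of squares, and the lower bound from one test vector. Canonical paths and induced Markov chains are not needed. The same two steps recover their bounds for horizontal and bidirectional mobility, with high probability when the network or the directions are random. For local mobility in a square of side $2m+1$ that fits in the lattice, a Fourier calculation removes a factor $\log m$ from their upper bound, and the resulting order $(n^2/m^2)\log\epsilon^{-1}$ is shown to be tight.
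\end{abstract}

\section{Introduction}

In averaging gossip, randomly chosen pairs of neighbors repeatedly replace their two values by the mean, until every value is close to the network average. Boyd et al.~\cite{Boyd} showed that the number of rounds is governed by a spectral gap; see also \cite{AldousLanoue,MSW}. On a static two-dimensional lattice with $n$ agents this number is quadratic in $n$. Sarwate and Dimakis~\cite{SD} asked how much is gained when agents move, using memoryless mobility of the kind studied by Grossglauser and Tse~\cite{GT}. They found that the answer depends strongly on the pattern of motion. Zhang, Zhang and Dai~\cite{ZZD} later treated similar patterns through a notion of conductance, for the different problem of spreading a single message.

The only proofs we know of the averaging results are the original ones. There, each upper bound comes from designing a multicommodity flow, computing its loads and capacities, and invoking a Poincar\'e inequality~\cite{DS,Sinclair}. Each lower bound comes from merging agents, computing the transition probabilities of the induced chain~\cite{AF}, and then analyzing that chain. In this paper we avoid both constructions.

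\textbf{Main Results:} We prove all four results listed in \cite[Sec.~III-B]{SD}, for the same memoryless model. The first is that $1\le m\le n$ fully mobile agents bring the averaging time of the toroidal lattice to $\Theta((n^2/m)\log\epsilon^{-1})$, for $\epsilon$ bounded away from $1$. The next two say that purely horizontal motion gives no gain in order, while a random choice of horizontal or vertical motion for each agent gives the optimal order. These hold with high probability over any randomness in the initial configuration. The last concerns local mobility, where we sharpen the upper bound and add a matching lower bound. Theorem~\ref{thm:main} gives the precise statements.

The argument rests on two observations. First, the displacement between a fully mobile agent and a static one is exactly uniform, and so is the displacement between a horizontal mover and a vertical one. In both models the agents thus form two groups whose cross pairs all meet equally often, and the gap is bounded by a one-line identity. Second, a single wave in the vertical coordinate gives the lower bounds for added agents, horizontal mobility and local mobility. It does so without any estimate of the probability that a given pair averages. Apart from elementary facts, the only results we quote are the Chernoff and Hoeffding inequalities, and these are used only for random configurations.

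Several ingredients are borrowed. Lemma~\ref{lem:gap} is essentially from \cite{Boyd}, and we reprove it for completeness. The identity in Lemma~\ref{lem:groups} reflects the classical value of the algebraic connectivity of a complete bipartite graph~\cite{Fiedler}. From \cite{SD} we take the use of Jensen's inequality for the number of competing neighbors, the idea of a slowly varying test function that vanishes on the added agents, and the remark that contacts between the two groups suffice.

\section{Network model and preliminaries}

\subsection{Time model}

Each of $N$ agents has an independent Poisson clock, all of the same rate, and time is the total number of ticks. Equivalently, time is divided into slots, and in each slot one uniformly random agent is active.

\subsection{Network and mobility model}

We place both networks of \cite{SD} in the unit torus $(\mathbb{R}/\mathbb{Z})^2$. A network has a set of locations $\mc{G}$, a radius $r$, and $n\ge 9$ starting points with one agent at each. The neighborhood $\mc{N}(v)$ consists of the locations within distance $r$ of $v$. Let $p$ be the probability that a uniform location lies in $\mc{N}(v)$.
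\begin{enumerate}
\item In the \emph{lattice}, $n$ is a perfect square and $r=1/\sqrt n$. The locations, which are also the starting points, are the $n$ points whose coordinates are multiples of $r$. A neighborhood is a site together with its four nearest sites, so $p=5r^2=5/n$.
\item In the \emph{random geometric graph} (RGG), $\mc{G}$ is the whole torus and the starting points are independent and uniform. We allow any $n^{-1/2}\le r\le 1/2$, so $p=\pi r^2$. For large $n$ this includes the choice $r=\Theta(\sqrt{n^{-1}\log n})$ of \cite{SD}.
\end{enumerate}

In every slot, agent $i$ draws a location $l_i$ from a fixed distribution $\mu_i$, independently of the other agents and of the past. There are four patterns.
\begin{enumerate}
\item \emph{Added agents} (lattice). The $n$ original agents are static, and $m$ further agents are uniform on $\mc{G}$. Here $N=n+m$; in the other patterns $N=n$.
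\item \emph{Horizontal.} Each agent keeps its vertical coordinate and redraws its horizontal coordinate uniformly.
\item \emph{Bidirectional.} Each agent tosses a fair coin once, which decides whether it will always redraw its horizontal coordinate or always its vertical one.
\item \emph{Local} (lattice). Each agent is uniform on the square of $(2m+1)^2$ sites centered at its starting point.
\end{enumerate}
The starting points and the coins form the \emph{configuration}. It is fixed before the algorithm runs, and probabilities concerning the algorithm are conditional on it.

We use two standard tail bounds \cite[Ch.~4]{MU}. If $X$ is binomial, and $Y$ is the average of $n$ independent mean-zero variables with values in $[-1,1]$, then
\begin{align}
\prob(X\ge 2\,\expe X)\le e^{-\expe X/3},
\qquad
\prob(|Y|\ge 1/2)\le 2e^{-n/8}.
\label{eq:tails}
\end{align}

\section{Algorithm and main results}

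\subsection{The algorithm}

Agent $i$ holds a real number $x_i(t)$, and $\bar x$ is the mean of the initial values. Two distinct agents $i,j$ \emph{meet} in a slot if $l_j\in\mc{N}(l_i)$. Each slot proceeds as follows.
\begin{enumerate}
\item All agents draw their locations.
\item A uniformly random agent $I$ picks a partner $J$ uniformly among the agents it meets. If there are none, we set $J=I$.
\item Both $x_I$ and $x_J$ are replaced by $(x_I+x_J)/2$.
\end{enumerate}
With $\norm{\cdot}$ the Euclidean norm, the averaging time is
\begin{align}
\tave(\epsilon)=\sup_{x(0)\ne0}\ \inf\left\{t:\ \prob\big(\norm{x(t)-\bar x\ones}\ge\epsilon\norm{x(0)}\big)\le\epsilon\right\}.
\label{eq:tave}
\end{align}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Fix $\epsilon_0<1$ and let $0<\epsilon\le\epsilon_0$. The following hold, with constants depending only on $\epsilon_0$.
\begin{itemize}
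\item[(a)] For $1\le m\le n$ added agents on the lattice,
$\tave(\epsilon)=\Theta\big((n^2/m)\log\epsilon^{-1}\big)$.
\item[(b)] For horizontal mobility on either network,
$\tave(\epsilon)=\Omega\big((n/r^2)\log\epsilon^{-1}\big)$.
\item[(c)] For bidirectional mobility on either network,
$\tave(\epsilon)=\Theta\big(n\log\epsilon^{-1}\big)$.
\item[(d)] For local mobility on the lattice with $3\le 2m+1\le\sqrt n$,
$\tave(\epsilon)=\Theta\big((n^2/m^2)\log\epsilon^{-1}\big)$.
\end{itemize}
Part (b) on the RGG and part (c) hold outside a set of configurations of probability $O(\sqrt n\,e^{-\sqrt n/3})$, which does not depend on $\epsilon$.
\end{theorem}

Part (a) is Theorem~4 of \cite{SD}. In (b), the factor $n/r^2$ equals $n^2$ on the lattice and has order $n^2/\log n$ on the RGG with the radius of \cite{SD}. These are their Corollaries~1 and~5, and they match the orders for static agents~\cite{Boyd}. Part (c) contains their Theorem~5 and its lattice analogue. Part (d) improves their Theorem~3, which gives $O((n^2\log m/m^2)\log\epsilon^{-1})$. The condition on $m$ in (d) says that the square fits in the lattice.

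\section{Upper and lower bounds on convergence time}

\subsection{Convergence analysis}

For a fixed vector $x\in\mathbb{R}^N$, define
\begin{align}
Q(x)=\tfrac12\,\expe(x_I-x_J)^2,
\qquad
\gamma=\min\{Q(x):\ \norm{x}=1,\ x\perp\ones\}.
\label{eq:gamma}
\end{align}

\begin{lemma}\label{lem:gap}
We have $\gamma\le 1/(N-1)$, and for $0<\epsilon<1$,
\begin{align}
\frac{1}{2\gamma}\log\frac{1}{\epsilon(2-\epsilon)}
\ \le\ \tave(\epsilon)\ \le\
\left\lceil\frac{3}{\gamma}\log\frac1\epsilon\right\rceil ,
\end{align}
where $1/0=\infty$. Hence $\tave(\epsilon)=\Theta(\gamma^{-1}\log\epsilon^{-1})$ uniformly for $\epsilon\le\epsilon_0$.
\end{lemma}

\begin{IEEEproof}
Let $d=e_I-e_J$, where the $e_i$ are the coordinate vectors, and let $\Lambda=\frac12\expe[dd^T]$. One slot maps $x$ to $x-\frac12dd^Tx$, and $Q(x)=x^T\Lambda x$. The matrix $\Lambda$ is positive semidefinite, annihilates $\ones$, and has trace at most $1$. Since $\gamma$ is its least eigenvalue on $\ones^\perp$, we get $\gamma\le1/(N-1)\le1/2$.

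The error $y(t)=x(t)-\bar x\ones$ follows the same updates and stays in $\ones^\perp$. A slot lowers $\norm{y}^2$ by exactly $\frac12(y_I-y_J)^2$, whose conditional mean is $Q(y)\ge\gamma\norm{y}^2$. Thus $\expe\norm{y(t)}^2\le e^{-\gamma t}\norm{x(0)}^2$. By Markov's inequality the probability in \eqref{eq:tave} is at most $e^{-\gamma t}/\epsilon^2$, which gives the upper bound.

For the lower bound, let $x(0)\in\ones^\perp$ be a unit eigenvector with eigenvalue $\gamma$. Then $\expe x(t)=(1-\gamma)^tx(0)$, and $\norm{x(t)}\le1$ always. If $\prob(\norm{x(t)}\ge\epsilon)\le\epsilon$, it follows that
\[
e^{-2\gamma t}\le(1-\gamma)^t\le\expe\norm{x(t)}\le\epsilon+(1-\epsilon)\epsilon .
\]
Taking logarithms finishes the proof.
\end{IEEEproof}

It remains to estimate $\gamma$ for each pattern.

\subsection{Lower bounds}

A lower bound on $\tave$ needs only one vector on which $Q$ is small. Let $\mc{S}$ be the set of the $n$ original agents, and let $h_i\in\mathbb{R}/\mathbb{Z}$ be the starting \emph{height} (vertical coordinate) of $i\in\mc{S}$. Put
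\[
g_i=\exp(2\pi\sqrt{-1}\,h_i)\quad(i\in\mc{S}),
\qquad g_i=0\quad(i\notin\mc{S}).
\]
Call the configuration \emph{balanced} if $|\sum_i g_i|^2\le n^2/2$. The lattice is balanced, since the sum is zero.

\begin{lemma}\label{lem:wave}
Suppose the configuration is balanced, and two agents of $\mc{S}$ can meet only if their starting heights are within distance $\delta$. Let $\eta$ be the probability that $I$ or $J$ lies outside $\mc{S}$. Then
\begin{align}
\gamma\le\frac{4\pi^2\delta^2+\eta}{n}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\bar g$ be the mean of $g$. Then $\norm{g-\bar g\ones}^2=n-|\sum_ig_i|^2/N\ge n/2$. The difference $|g_I-g_J|$ is at most $2\pi\delta$ when $I,J\in\mc{S}$, and at most $1$ otherwise. Applying \eqref{eq:gamma} to the real and imaginary parts of $g-\bar g\ones$ gives
$\gamma n/2\le\frac12\expe|g_I-g_J|^2\le\frac12(4\pi^2\delta^2+\eta)$.
\end{IEEEproof}

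\subsection{Upper bounds}

For $i\ne j$, let $p_{ij}$ be the probability that $i$ and $j$ meet. Let
\[
D=\sup_{v\in\mc{G}}\sum_k\mu_k(\mc{N}(v))
\]
be the largest expected number of agents in a neighborhood.

\begin{lemma}\label{lem:meet}
For every $x$, with the sum taken over ordered pairs,
\begin{align}
Q(x)\ge\frac{1}{2N(1+D)}\sum_{i\ne j}p_{ij}(x_i-x_j)^2 .
\end{align}
\end{lemma}

\begin{IEEEproof}
Condition on $I=i$ and on locations $l_i,l_j$ at which $i$ and $j$ meet. By independence, the number $Z$ of further agents in $\mc{N}(l_i)$ has mean at most $D$. By Jensen's inequality, $j$ is chosen with probability $\expe[1/(1+Z)]\ge1/(1+D)$. Hence $\prob(I=i,J=j)\ge p_{ij}/(N(1+D))$.
\end{IEEEproof}

\begin{lemma}\label{lem:groups}
Suppose the agents are partitioned into sets $A$ and $B$ such that $l_i-l_j$ is uniform on $\mc{G}$ for all $i\in A$ and $j\in B$. Then
\begin{align}
\gamma\ge\frac{p\,\min(|A|,|B|)}{N(1+D)} .
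\end{align}
\end{lemma}

\begin{IEEEproof}
Every cross pair has $p_{ij}=p$. If $x\perp\ones$, then $\sum_{B}x_j=-\sum_{A}x_i$, so
\[
\sum_{i\in A}\sum_{j\in B}(x_i-x_j)^2
=|B|\sum_{i\in A}x_i^2+|A|\sum_{j\in B}x_j^2+2\Big(\sum_{i\in A}x_i\Big)^2
\ge\min(|A|,|B|)\norm{x}^2 .
\]
Each cross pair appears twice in Lemma~\ref{lem:meet}.
\end{IEEEproof}

\section{Examples revisited}

We now prove Theorem~\ref{thm:main}. By Lemma~\ref{lem:gap}, it suffices in each case to bound $\gamma$.

\subsection{The lattice}

\subsubsection{Adding mobile agents}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Lemma~\ref{lem:groups} to the static and the mobile agents, with $p=5/n$, $N\le2n$ and $D=5+5m/n\le10$. This gives the left inequality in
\begin{align}
\frac{5m}{22n^2}\le\gamma\le\frac{4\pi^2+6m}{n^2}\le\frac{46m}{n^2}.
\end{align}
The middle inequality is Lemma~\ref{lem:wave} with $\delta=1/\sqrt n$ and $\eta\le6m/n$. Indeed, $I$ is mobile with probability at most $m/n$, and a static agent meets some mobile agent with probability at most $5m/n$.
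\end{IEEEproof}

\subsubsection{Local mobility}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(d)]
Let $w=2m+1$. Agents that meet have starting heights within $\delta=w/\sqrt n\le3m/\sqrt n$, so Lemma~\ref{lem:wave} gives $\gamma\le36\pi^2m^2/n^2$.

For the reverse bound, identify agents with their starting sites and put $K_{vi}=\mu_i(v)$. The matrix $K$ averages over squares of side $w$. It is symmetric and doubly stochastic, so $D=5$. Agents at the same site meet, so $p_{ij}\ge\sum_vK_{vi}K_{vj}$, and Lemma~\ref{lem:meet} gives
\begin{align}
Q(x)\ge\frac1{12n}\sum_{v,i,j}K_{vi}K_{vj}(x_i-x_j)^2
=\frac{\norm{x}^2-\norm{Kx}^2}{6n}.
\label{eq:local}
\end{align}
The Fourier basis diagonalizes $K$. Its eigenvalues are $\phi_a\phi_b$ for $a,b$ modulo $\sqrt n$, with $a=b=0$ corresponding to $\ones$. Here $\phi_0=1$, $\phi_{-a}=\phi_a$, and for $1\le a\le\sqrt n/2$,
\[
\phi_a=\expe\cos(2\theta U)=\frac{\sin w\theta}{w\sin\theta},
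\qquad \theta=\frac{\pi a}{\sqrt n},
\]
where $U$ is uniform on $\{-m,\dots,m\}$. Recall that $\sin s\ge2s/\pi$ on $[0,\pi/2]$. If $w\theta\ge\pi$, then $w\sin\theta\ge2$, so $|\phi_a|\le1/2\le1-2m^2/n$. If $w\theta<\pi$, then $\phi_a\ge0$ and $|\theta U|\le\pi/2$, so
\[
1-|\phi_a|=2\,\expe\sin^2(\theta U)\ge\frac{8}{n}\,\expe U^2=\frac{8m(m+1)}{3n}\ge\frac{2m^2}{n}.
\]
Thus $\norm{Kx}^2\le(1-2m^2/n)\norm{x}^2$ for $x\perp\ones$, and \eqref{eq:local} yields $\gamma\ge m^2/(3n^2)$.
\end{IEEEproof}

\subsection{One-dimensional mobility on both networks}

\subsubsection{Bidirectional mobility}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(c)]
Lemma~\ref{lem:gap} gives $\gamma\le1/(n-1)$. Let $A$ and $B$ be the horizontal and vertical movers. By \eqref{eq:tails}, both have at least $n/4$ members, except with probability $2e^{-n/8}$. For $i\in A$ and $j\in B$, agent $i$ randomizes the first coordinate of $l_i-l_j$ and agent $j$ independently randomizes the second. So $l_i-l_j$ is uniform, and we need only bound $D$.

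Let $k=\lfloor1/r\rfloor\le\sqrt n$. Cut the torus into $k$ equal half-open horizontal strips, and also into $k$ such vertical strips. Their width $1/k$ lies in $[r,2r]$. Every strip contains at most $2n/k\le4nr$ starting points. This is certain on the lattice. On the RGG it fails with probability at most $2ke^{-n/(3k)}\le2\sqrt n\,e^{-\sqrt n/3}$, by \eqref{eq:tails}.

A neighborhood intersects at most three strips of each kind, and an agent never leaves the strip along which it moves. So at most $24nr$ agents can enter a given neighborhood, and each lands there with probability at most $3r$. Hence $1+D\le1+72nr^2\le73nr^2$. Since $p\ge\pi r^2$, Lemma~\ref{lem:groups} gives
\[
\gamma\ge\frac{\pi r^2\cdot n/4}{n\cdot73nr^2}\ge\frac1{100n}.
\]
\end{IEEEproof}

\subsubsection{Unidirectional mobility}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
The lattice is balanced. On the RGG, \eqref{eq:tails} applied to the real and imaginary parts of $\frac1n\sum_ig_i$ shows that the configuration is balanced except with probability $4e^{-n/8}$. Heights never change, so Lemma~\ref{lem:wave} applies with $\delta=r$ and $\eta=0$. It gives $\gamma\le4\pi^2r^2/n$.
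\end{IEEEproof}

\section{Discussion and future directions}

The general merging bound of \cite[Theorem~2]{SD} was not needed above, but it is visible in \eqref{eq:gamma}. The spectral gap of a merged chain is the same minimum, restricted to vectors that are constant on each merged class. It is therefore at least $\gamma$, and Lemma~\ref{lem:gap} turns it into a lower bound on $\tave$. When a good test vector is at hand, the merged chain need not be constructed.

The factor $\log m$ in the earlier bound for local mobility came from a high-probability estimate of the number of competing neighbors. Lemma~\ref{lem:meet} shows that their mean is enough. For the same reason, the RGG arguments need no control of the occupancy of small cells.

Lemma~\ref{lem:gap} uses the independence of successive slots, so our results, like those of \cite{SD}, do not cover mobility with memory. It would be interesting to know how fast $m$ added random walkers must move for the order in Theorem~\ref{thm:main}(a) to persist.

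\end{document}
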